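# Deriving Interventions from Precedent

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

A structural causal model predicts the consequences of an action by replacing one mechanism and keeping the rest. That actions behave this way is normally a postulate. Johnston, Ong and Williamson suggested that it might instead follow from *precedent*, the idea that what we can do already occurs, unrecorded, in our data. We prove this for the main model classes used in causal discovery. We assume that the consequence of an action is a mixture component of the observational distribution, and that its weight has an atomless distribution given the components. Then, almost surely, if the observations fit an additive noise, location–scale or regular post-nonlinear model, the action changes at most one mechanism of that model. The same holds for a larger class of mechanisms, which we call finite rank. In light-tailed linear models with hidden variables and cycles, the action operates along a single source. For graphs supported only by conditional independence, we give a necessary and sufficient graphical condition for recovering the do-operator. We also prove an approximate result. The shift an action causes in the inputs of a mechanism, multiplied by the change it causes in the mechanism, is bounded by an observable misfit, with a constant independent of the state spaces.

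**Keywords** causal inference · decision theory · modularity

## 1 Introduction

A decision maker who has fitted a causal model still has to connect it to the things she can do. The model describes interventions, each of which alters one mechanism. Her options are physical acts, and they do not come labelled with the mechanisms they alter.

Consider a grower deciding whether to mulch her fields. She has records of soil moisture $X$ and yield $Y$ from many farms, and they fit an equation $Y=f(X)+N$ with $N$ independent of $X$. She knows how mulch changes moisture. If mulching is an intervention on $X$, the equation gives its effect on yield. But mulch also suppresses weeds and cools the soil, so it might change the equation too.

Now suppose that some of the recorded farms already mulch, although the records do not say which. These farms are over-represented among those with moist soil. If mulch changed the response of yield to moisture, the yield at each moisture level would be a mixture of two distributions, in proportions that vary with moisture. We would not expect all these mixtures to be translates of each other. In fact, whatever the distributions are, they can be translates for at most four values of the overall fraction of farms that mulch. Unless the grower believes in such a coincidence, the observed fit tells her that mulching leaves the equation intact.

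This paper turns that reasoning into a derivation of interventions. Write $P$ for the distribution of the observations and $Q$ for the distribution that results from an action. We say the action has *generic precedent* if

$$P=(1-T)R+TQ,$$

where $R$ is some distribution and the weight $T$ has no atoms given $(R,Q)$. This assumption mentions no graph and no mechanisms. It has the following consequences, almost surely.

| Form of the observations | Conclusion about the action | Result |
|---|---|---|
| Additive noise, location–scale, regular post-nonlinear or finite rank equations | It is an intervention on a single node | Theorem 6.2 |
| Light-tailed linear model, allowing hidden variables and cycles | It operates along a single source | Theorem 6.3 |
| Markov to a graph, with no functional form | Setting $X$ to $x$ agrees with $\mathrm{do}(x)$, under a condition on the graph that cannot be weakened | Theorem 6.5 |

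We do not assume that the fitted model is causally correct or that hidden confounders are absent, and we need no labelled environments. Theorem 4.3 deals with observations that fit only approximately.

### 1.1 Connections to earlier work

The closest work is that of Johnston, Ong and Williamson [2023], developed further in Johnston et al. [2025]. They introduced precedent, and the idea of combining it with a genericity assumption is theirs. Their Theorem 5.8 shows, for discrete variables, that one observed conditional independence makes one conditional distribution invariant to action. They tentatively suggest that such reasoning could support the interventional reading of structural models, and they ask for a version with approximate independence. Section 6 establishes the suggestion for the classes listed above, and Section 4 supplies the approximate version.

Dawid [2010] stresses the gap between fitting a graph and predicting actions. Jørgensen et al. [2025] show that any interpretation of actions as interventions that meets a natural list of requirements is circular. Janzing and Garrido Mejia [2024] define causal structure by requiring elementary actions to change one conditional, and Schölkopf et al. [2021] put forward sparse mechanism shift as a hypothesis. Here sparsity is a conclusion.

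Identifiability theorems exist for linear non-Gaussian models [Shimizu et al., 2006; Dai et al., 2026], additive noise [Hoyer et al., 2008; Peters et al., 2014], post-nonlinear models [Zhang and Hyvärinen, 2009] and location–scale models [Immer et al., 2023]. They assume that the true causal model lies in the class, and ask which other members fit the same data. Our theorems compare the fitted model with arbitrary behaviour of the action. Schultheiss and Bühlmann [2024] use independent residuals as a proxy for causal validity, and Yang et al. [2026] use constant conditional error under a structural assumption. Theorem 4.3 bounds the error of relying on evidence of this kind.

Janzing et al. [2011] exclude simple hidden variables that account for *all* of the dependence between two variables. The hidden mixture label here may account for any part of it. Saeed et al. [2020] and Kumar and Sinha [2021] study mixtures whose components are assumed to be graphical models or interventions.

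Several tools are borrowed. The exact degree-one case of Theorem 4.3 is the classical fact that mixing creates association [Yule, 1903], known as weak transitivity [Pearl, 1988]. Excluding coincidences as zeros of polynomials follows Meek [1995]. Our small-value estimate is of Cartan–Remez type; compare Carbery and Wright [2001]. Describing a mechanism by its derivative with respect to the cause follows Xi et al. [2025].

### 1.2 Outline

Section 2 fixes notation and Section 3 defines generic precedent. Sections 4 and 5 give two conditions under which an observed response survives an action. Section 6 derives interventions. The longer proofs are summarised where they arise and given in full in the appendices.

## 2 Technical Prerequisites

### 2.1 Probability notation

All spaces are standard Borel. We write $P^X$ for a marginal distribution, $P^{Y|X}$ for a conditional distribution, and $P_x=P^{Y|X}(\cdot|x)$ when the variables are clear. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$ and $\hat\nu$ is its Fourier transform.

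If $Q\ll P$, we say that $Q$ *retains* $P^{Y|X}$ when $Q_x=P_x$ for $Q^X$-almost every $x$.

### 2.2 Directed graphs

Let $\mathcal G$ be a directed acyclic graph on $V_1,\dots,V_n$, numbered so that parents come before children. A distribution $P$ is *Markov* to $\mathcal G$ if each $P^{V_j|V_{<j}}$ has a version that depends only on the parents $\mathrm{Pa}(V_j)$.

An *intervention on $V_j$* replaces this conditional by another kernel depending only on $\mathrm{Pa}(V_j)$, and keeps all the other conditionals. Replacing the conditional of a node $X$ by a point mass at $x$ gives $P_{\mathrm{do}(x)}$. For a set of nodes $Y$, the set $\mathrm{An}(Y)$ consists of $Y$ and its ancestors.

## 3 Decision Models with Generic Precedent

We use a simple form of the see-do models of Johnston et al. [2023], and consider one option at a time.

**Definition 3.1 (See-do model).** A see-do model is a random pair $(P,Q)$ of distributions on a common space. Given the pair, the observations are independent draws from $P$, and the consequence of taking the option is a draw from $Q$.

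The randomness expresses the decision maker's uncertainty. With enough observations she learns $P$, and she wants to know what this implies about $Q$.

**Definition 3.2 (Generic precedent).** The option has generic precedent if there are a random distribution $R$ and a random $T\in(0,1)$ such that $P=(1-T)R+TQ$ and the conditional distribution of $T$ given $(R,Q)$ has no atoms.

Thus $T$ is the frequency with which the situation created by the option arises by itself. The decision maker need not know $R$ or $T$, and both may differ between options. The definition follows from a latent state model of the kind used by Johnston et al.

**Lemma 3.3 (Latent states give generic precedent).** Let $k\ge2$, and let $P=\sum_{e=1}^k w_eG_e$ and $Q=\sum_{e=1}^k v_eG_e$ for random distributions $G_e$ and probability vectors $w,v$. If the distribution of $w$ given $(G,v)$ is absolutely continuous on the simplex, the option has generic precedent.

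*Proof.* Let $u$ be the point where the ray from $v$ through $w$ leaves the simplex. Write $w=(1-T)u+Tv$ and put $R=\sum_e u_eG_e$. If $w$ is uniform, scaling about $v$ shows that $T$ is independent of $u$ and has density $(k-1)(1-t)^{k-2}$. So for any absolutely continuous law of $w$, the weight $T$ has a density given $(G,v,u)$. The pair $(R,Q)$ is a function of $(G,v,u)$. □

Throughout, $P_t=(1-t)R+tQ$. To show that a statement holds almost surely, we show that for *every* fixed $(R,Q)$ it holds with $P=P_t$ for all but countably many $t\in(0,1)$. The results can therefore also be read without any prior.

## 4 Inferring consequences when responses share a shape

Many causal models say that some feature of the response $P_x$ is the same for every input $x$. Under additive noise, for example, the difference of two independent draws from $P_x$ has a distribution that does not depend on $x$. We show that constancy of such a feature across inputs controls how much an action can change the response.

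### 4.1 Shapes

**Definition 4.1 (Shape).** A shape of degree $m$ is a map $S(\nu)=M(\nu,\dots,\nu)$, where $M$ is an $m$-linear map from a vector space of finite signed measures to a real normed space. Put $|\nu|_S=\|S(\nu)\|^{1/m}$. The shape is *definite* if $S(\nu)\ne0$ for every nonzero $\nu$ of total mass zero.

We require that the conditional distributions in question lie in the domain of $S$ and that the norms below are measurable. Four examples will be used. The first three take values in measures, with the norm of Section 2.1.

| Shape | Degree | $S(P_x)$ is constant in $x$ under |
|---|---|---|
| $S_1(\nu)=\nu$ | 1 | independence |
| $S_2(\nu)$: image of $\nu^{\otimes2}$ under $y_1-y_2$ | 2 | $Y=f(X)+N$ |
| $S_4(\nu)$: image of $\nu^{\otimes4}$ under $\log\lvert y_1-y_2\rvert-\log\lvert y_3-y_4\rvert$ | 4 | $Y=f(X)+\sigma(X)N$ |
| $S_{\rm var}(\nu)=\int d\nu\int y^2d\nu-(\int y\,d\nu)^2$ | 2 | constant variance |

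Here $N$ is independent of $X$ and $\sigma>0$. For $S_4$ we first restrict to the set where $y_1\ne y_2$ and $y_3\ne y_4$. If $\nu$ has mass zero, then $|\nu|_{S_{\rm var}}=|\int y\,d\nu|$.

**Lemma 4.2.** The shapes $S_1$, $S_2$ and $S_4$ are definite.

*Proof.* For $S_1$ this is immediate. Let $\nu\neq0$ have mass zero. The measure $S_2(\nu)$ has Fourier transform $|\hat\nu|^2$, so it is nonzero. It has mass zero, so it is not concentrated at the origin. It is symmetric, so its restriction to $\mathbb R\setminus\{0\}$ has a nonzero image $\zeta$ under $\log|\cdot|$. The Fourier transform of $S_4(\nu)$ is $|\hat\zeta|^2$. □

### 4.2 Statement of the inequality

Fix a shape $S$ and a set $\Gamma$ of inputs with $Q(\Gamma):=Q(X\in\Gamma)>0$. It may be the whole input space. Define

$$
\begin{aligned}
\text{misfit}\quad&\Delta=\mathbb E\,\|S(P_X)-S(P_{X'})\|^{1/m},\\
\text{shift}\quad&\kappa=\|Q^X(\cdot|\Gamma)-P^X(\cdot|\Gamma)\|,\\
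\text{error}\quad&\varepsilon=\mathbb E_Q\big[\,|Q_X-P_X|_S\ \big|\ X\in\Gamma\big],
\end{aligned}
$$

where $X,X'$ in the first line are independent draws from $P^X(\cdot|\Gamma)$. The misfit depends only on the observational distribution. The shift measures how far the action moves the inputs. The error measures how far it changes the response.

**Theorem 4.3 (Misfit bounds the error of an action forecast).** Fix any $R,Q$, let $P=P_t$, and let $K=2\cdot10^5$.

1. For each $\delta\in(0,1)$, outside a set of $t$ of Lebesgue measure at most $\delta$,
$$Q(\Gamma)^2\,\kappa\,\varepsilon\ \le\ K\delta^{-2}\,P(\Gamma)\,\Delta .$$
2. With at most $2m$ exceptional values of $t$, $\Delta=0$ implies $\kappa\varepsilon=0$.

*Proof.* After clearing denominators, $S(P_x)-S(P_{x'})$ is a polynomial of degree $2m$ in the mixture weights. We evaluate it at the signed weights that give the input $x$ total mass zero. Its value there is the product of a shift term and an error term. A polynomial that is large at this point cannot be small at most ordinary weights. The full proof is in Appendix A. □

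In particular, take $\Gamma$ to be the whole space and $S$ definite. Almost surely, if the responses share a shape, then an action that moves the distribution of $X$ retains $P^{Y|X}$. The case $S_2$ is the grower's argument.

### 4.3 What does an approximate fit tell a decision maker?

**Corollary 4.4 (Approximate invariance).** Suppose $T$ has density at most $\beta$ given $(R,Q)$. Each of the following holds with probability at least $1-\beta\delta$.

1. If $\mathbb E_PY^2<\infty$ and $v(x)=\mathrm{Var}_P(Y|X=x)$, then, with $X,X'$ independent draws from $P^X$ on the right,
$$\|Q^X-P^X\|\cdot\mathbb E_Q\big|\mathbb E_Q[Y|X]-\mathbb E_P[Y|X]\big|\ \le\ K\delta^{-2}\,\mathbb E\,|v(X)-v(X')|^{1/2}.$$
2. Let the variables be $(Z,X,Y)$ and fix a value $x$. If $Q(X=x)=1$, then
$$\big\|Q^Z-P^{Z|X}(\cdot|x)\big\|\cdot\Big\|Q^Y-\int P^{Y|ZX}(\cdot|z,x)\,Q^Z(dz)\Big\|\ \le\ K\delta^{-2}\sqrt{8\,I_P(Y;Z|X)},$$
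where $I_P$ is conditional mutual information.

*Proof.* For the first claim, use $S_{\rm var}$. For the second, use $S_1$ with input $(Z,X)$ and $\Gamma=\{X=x\}$. The second factor on the left is at most $\varepsilon$ by convexity. The triangle, Pinsker and Jensen inequalities give $\Delta\le\sqrt{8I_P(Y;Z|X=x)}$. Finally, $P(\Gamma)^2I_P(Y;Z|X=x)\le I_P(Y;Z|X)$. □

The first bound says that a regression with nearly constant variance nearly predicts the effect of an action that moves its inputs substantially. The second is the result on approximate independence that Johnston et al. asked for. Neither involves the dimension of the variables or any smoothness.

**Example 4.5 (The exponent of $\delta$ is optimal).** Let $X,Y$ be binary, with $R(X=1)=\frac14$ and $Q(X=1)=\frac34$. Let the probabilities of $Y=1$ given $X=0,1$ be $\frac12,\frac14$ under $R$ and $1,\frac34$ under $Q$. Then

$$P_t(Y=1|X=0)-P_t(Y=1|X=1)=\frac{3(2t-1)^2}{4(1+2t)(3-2t)} .$$

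For $S_1$, the misfit is $O(\delta^2)$ whenever $|t-\frac12|\le\delta$, while $\kappa\varepsilon$ stays bounded away from zero for small $\delta$. So $\delta^{-2}$ cannot be improved. At $t=\frac12$ the fit is exact and the forecast is wrong, so precedent without genericity is not enough.

## 5 Inferring consequences when responses have finite rank

In a post-nonlinear model $Y=g(f(X)+N)$, the function $g$ is unknown and may vary with the mixture weight. The argument of Section 4 fixes a shape in advance, so it does not apply. We treat a larger class by a different method.

**Definition 5.1 (Finite rank).** A kernel from $\mathbb R^d$ to $\mathbb R$ has rank at most $r$ if its distribution function $F(y|x)$ is continuously differentiable in $(x,y)$, satisfies $\partial_yF>0$, and

$$\nabla_xF(y|x)=\sum_{i=1}^r v_i(x)\,\eta_i\big(F(y|x)\big)$$

for some $v_i:\mathbb R^d\to\mathbb R^d$ and some continuous $\eta_i:[0,1]\to\mathbb R$ that vanish at $0$ and $1$. It has finite rank if this holds for some $r$.

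In words, the input deforms the response through finitely many modes $\eta_i$, expressed on the quantile scale. Neither the modes nor their number need be known.

**Example 5.2 (Post-nonlinear and location–scale noise).** Let $Y=g(f(X)+\sigma(X)N)$. Suppose $g$ is an increasing $C^1$ diffeomorphism of $\mathbb R$, and $f$ and $\sigma>0$ are $C^1$. Suppose $N$ is independent of $X$, with distribution function $H$ and a positive continuous density $h$ such that $zh(z)\to0$ as $|z|\to\infty$. Then

$$\nabla_xF=-\frac{\nabla f}{\sigma}\,\eta_1(F)-\frac{\nabla\sigma}{\sigma}\,\eta_2(F),\qquad \eta_1=h\circ H^{-1},\quad\eta_2=H^{-1}\cdot\eta_1 .$$

So the rank is at most two. Higher ranks allow further features, such as skewness and the number of peaks, to vary separately with $x$.

**Theorem 5.3 (Finite rank responses are retained).** If the option has generic precedent, the following holds almost surely. Suppose $P^X$ has a positive $C^1$ density on $\mathbb R^d$ and $P^{Y|X}$ has a version of finite rank. Then:

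1. $dQ^X/dP^X$ has a $C^1$ version $L$, and $Q_x=P_x$ for $Q^X$-almost every $x$ in the closure of $\{\nabla L\ne0\}$.
2. If the density of $P^X$ is real analytic, then either $Q^X=P^X$ or $Q$ retains $P^{Y|X}$.

*Proof.* We first show that finite rank along a segment of mixtures makes $\nabla_xF$, on the quantile scale, polynomial in the local mixture weight. A functional equation then determines this polynomial wherever the two responses differ. Its form is incompatible with vanishing at both ends of the quantile scale. The full proof is in Appendix B. □

Some condition at the edges of the support is necessary.

**Example 5.4 (Truncation).** Let $(X,Y)$ have density proportional to $a(x)b(y)$ on $0<y<x<1$, and put $B(y)=\int_0^yb$. Then $\log B(Y)=\log B(X)-N$ with $N$ exponential and independent of $X$, so this is a post-nonlinear model. For fixed $a$, these distributions are closed under mixing. Yet changing $b$ changes both $P^X$ and $P^{Y|X}$.

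## 6 When are actions interventions?

### 6.1 Structural equations

**Definition 6.1 (Rigid conditional).** For a distribution $P$ on $\mathbb R^n$, call $P^{V_j|V_{<j}}$ rigid if at least one of the following holds:

- $V_j=f(V_{<j})+\sigma(V_{<j})N$ for measurable $f$ and $\sigma>0$, with $N$ independent of $V_{<j}$;
- the conditional has finite rank, and $V_{<j}$ has a positive real analytic density.

Rigidity is a property of the observational distribution alone. The first case requires no densities, moments or smoothness. We can now state the main result.

**Theorem 6.2 (Actions are interventions).** If the option has generic precedent, the following holds almost surely, for every graph and ordering as in Section 2.2. Suppose $P$ is Markov to the graph and $Q\ne P$. Let $j$ be the first index with $Q^{V_{\le j}}\ne P^{V_{\le j}}$. Then:

1. $Q$ retains every conditional before $j$, and every rigid conditional after $j$.
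2. $Q^{V_j|V_{<j}}$ depends only on $\mathrm{Pa}(V_j)$.

In particular, if the conditionals after $j$ are all rigid, then $Q$ is an intervention on the single node $V_j$:

$$Q(dv)=Q^{V_j|\mathrm{Pa}(V_j)}(dv_j|\mathrm{pa}_j)\prod_{i\ne j}P^{V_i|\mathrm{Pa}(V_i)}(dv_i|\mathrm{pa}_i).$$

*Proof.* There are finitely many graphs and orderings, so fix one, and fix $R\neq Q$. Since $Q-P_t=(1-t)(Q-R)$, the index $j$ does not depend on $t$. The conditionals before $j$ are retained by the definition of $j$.

For $i>j$, the distributions of $V_{<i}$ under $Q$ and $P_t$ differ. Take $X=V_{<i}$ and $Y=V_i$. In the first case of Definition 6.1, apply Theorem 4.3(2) with $S_4$, together with Lemma 4.2. In the second case, apply Theorem 5.3(2). Outside a countable set of $t$, the conditional is retained whenever it is rigid.

Finally, $R$ and $Q$ agree on $V_{<j}$, so

$$P_t^{V_j|V_{<j}}=(1-t)R^{V_j|V_{<j}}+tQ^{V_j|V_{<j}}.$$

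If the left side depends only on the parents for two values of $t$, then so does $Q^{V_j|V_{<j}}$. This adds at most one exceptional value. □

A decision maker with a rigid model therefore needs to know only the first variable her action affects, and how it affects it. The invariance of everything downstream follows.

Every intervention on $V_j$ can occur. Let $R$ and $Q$ differ only in their kernels for $V_j$, give the other nodes location–scale equations, and take $T$ uniform. Then the option has generic precedent, and $P$ has the same equations at all the other nodes. The kernel used in $Q$ is arbitrary and may be a point mass.

### 6.2 Linear models with hidden variables and cycles

Solving a linear structural model for its observed variables gives

$$V=b+\sum_{k=1}^{\ell}a_kN_k,\qquad b,a_k\in\mathbb R^n,\tag{1}$$

with independent real sources $N_k$. This form allows hidden confounders, feedback and measurement error, and $\ell$ may exceed $n$. Call the representation *light-tailed* if $\mathbb Ee^{uN_k}<\infty$ for all real $u$ and all $k$. Write $M_P(\xi)=\mathbb E_Pe^{\xi\cdot V}$. Changing the law of one source $N_k$ multiplies $M_P$ by a function of $a_k\cdot\xi$.

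**Theorem 6.3 (Actions operate along one source).** If the option has generic precedent, the following holds almost surely. If $Q\neq P$, then in every light-tailed representation (1) of $P$ there is an index $k$ such that $M_Q(\xi)/M_P(\xi)$ is a function of $a_k\cdot\xi$ on $\mathbb R^n$.

*Proof.* The complex zero set of $M_{P_t}$ is a union of hyperplanes. As in Bertini's argument for pencils of reducible hypersurfaces, the hyperplanes that move with $t$ are forced to be parallel or concurrent. Positivity on real arguments excludes the concurrent case. The full proof is in Appendix C. □

Differentiating at zero shows that $\mathbb E_QV-\mathbb E_PV$ is a multiple of $a_k$. Moreover, if $a_{ki}\ne0$, the marginal $Q^{V_i}$ determines the ratio $M_Q/M_P$. So $Q$ equals any intervention on $N_k$ that reproduces this marginal.

If the $a_k$ are linearly independent, the sources are affine functions of $V$. Their moment generating function then factorises under $Q$, and $Q$ is exactly a change in the law of $N_k$. When the $a_k$ are dependent, we do not claim that such a law always exists.

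### 6.3 Conditional independence alone

Without functional restrictions, the answer depends on the graph. Let each variable take finitely many values, at least two. Fix a graph $\mathcal G$, a node $X$, a value $x$ and a set of other nodes $Y$.

**Definition 6.4.** The option *sets $X$ to $x$* if $Q(X=x)=1$ and $Q$ agrees with $P$ on the nondescendants of $X$. The parents of $X$ are *relevant* if $P(X=x|\mathrm{Pa}(X))$ is nonconstant in each parent, for every value of the others. A child $W$ of $X$ is *visible* if some parent of $X$ is not a parent of $W$.

Relevance can be checked from $P$. Setting $X$ to $x$ says nothing about what else the option does to the descendants of $X$.

**Theorem 6.5 (When precedent gives the do-operator).** The following are equivalent.

1. Every child of $X$ in $\mathrm{An}(Y)$ is visible.
2. In every see-do model with generic precedent, almost surely: if $P$ is positive and Markov to $\mathcal G$, the parents of $X$ are relevant, and the option sets $X$ to $x$, then $Q^Y=P^Y_{\mathrm{do}(x)}$.

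*Proof.* Visibility ensures that the option shifts the predecessors of each later node, even after conditioning on its parents. Theorem 4.3 then applies one node at a time. If a child is not visible, the option can alter it without disturbing the Markov property. The full proof is in Appendix D. □

Visibility is due to Zhang [2008]. Condition 1 is the amenability condition of Perković et al. [2018], with $\mathcal G$ read as an ancestral graph. They obtain it within a causal model that has hidden variables and interventions. Here the same condition arises without assuming such a model.

## 7 Conclusion

We asked why a model fitted to observations should predict the consequences of an action. Generic precedent gives an answer. An action that occurs in the data, and changes several mechanisms at once, almost surely destroys the regularities that causal discovery looks for. When those regularities are present, the action is an intervention.

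Generic precedent is still a substantial causal assumption. It says that an action reproduces the whole outcome distribution of some naturally occurring subpopulation, which can fail for new technologies or when natural adopters differ from the decision maker. In a rigid model, it also fails for an action that deliberately changes two nodes. Its advantage is that it can be stated before choosing a graph, and the one assumption serves every model class treated here.

Three limitations remain. The inequality covers shapes, but we have no quantitative form of Theorems 5.3 and 6.3. Its constant is far too large for numerical use, and the misfit is a population quantity. We also do not know whether analyticity in Theorem 5.3(2), or light tails in Theorem 6.3, can be removed.

## References

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

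H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

A. P. Dawid. Beware of the DAG! *JMLR Workshop and Conference Proceedings*, 6, 2010.

P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

A. Immer, C. Schultheiss, J. Vogt, B. Schölkopf, P. Bühlmann and A. Marx. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

D. Janzing and S. H. Garrido Mejia. A phenomenological account for causality in terms of elementary actions. *Journal of Causal Inference*, 12, 2024.

D. Janzing, E. Sgouritsa, O. Stegle, J. Peters and B. Schölkopf. Detecting low-complexity unobserved causes. *UAI*, 2011.

D. O. Johnston, C. S. Ong and R. C. Williamson. Causal inference without interventions. Preprint, November 2023.

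D. O. Johnston, C. S. Ong and R. C. Williamson. Decision making, symmetry and structure: justifying causal interventions. *Journal of Causal Inference*, 13(1), 2025.

F. H. Jørgensen, L. Gresele and S. Weichwald. What is causal about causal models and representations? arXiv:2501.19335, 2025.

H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

A. Kumar and G. Sinha. Disentangling mixtures of unknown causal interventions. *UAI*, 2021.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

E. Perković, J. Textor, M. Kalisch and M. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18, 2018.

J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

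B. Saeed, S. Panigrahi and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.

B. Schölkopf, F. Locatello, S. Bauer, N. R. Ke, N. Kalchbrenner, A. Goyal and Y. Bengio. Toward causal representation learning. *Proceedings of the IEEE*, 109, 2021.

C. Schultheiss and P. Bühlmann. Assessing the overall and partial causal well-specification of nonlinear additive noise models. arXiv:2310.16502, 2024.

S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

J. Xi, H. Dance, P. Orbanz and B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. *ICML*, 2025.

L. Yang, C. Scheidegger, X. Shen and P. Bühlmann. Causal robustness from synthetic environments. arXiv:2610.26250, 2026.

G. U. Yule. Notes on the theory of association of attributes in statistics. *Biometrika*, 2, 1903.

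J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 9, 2008.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## A Responses that share a shape

This appendix proves Theorem 4.3.

### A.1 The misfit as a polynomial

Let $\mu$ be the restriction of $R^X+Q^X$ to $\Gamma$. Let $q$ and $r=1-q$ be the densities of $Q^X$ and $R^X$ on $\Gamma$ with respect to $\mu$. For real $a,b$ define

$$\nu_x=a\,r(x)R_x+b\,q(x)Q_x,\qquad p_x=a\,r(x)+b\,q(x),$$

$$N_{xx'}(a,b)=p_{x'}^m\,S(\nu_x)-p_x^m\,S(\nu_{x'}).$$

Then $N_{xx'}$ is a vector-valued homogeneous polynomial of degree $2m$. At $(a,b)=(1-t,t)$ we have $P_x=\nu_x/p_x$, so

$$B(t):=\iint\|N_{xx'}(1-t,t)\|^{1/m}\,\mu(dx)\mu(dx')=P(\Gamma)^2\Delta.\tag{2}$$

At $(a,b)=(q(x),-r(x))$ we have $p_x=0$, $p_{x'}=q(x)-q(x')$ and $\nu_x=r(x)q(x)(R_x-Q_x)$. Hence

$$w(x,x'):=\|N_{xx'}(q(x),-r(x))\|^{1/m}=r(x)q(x)\,|Q_x-R_x|_S\,|q(x)-q(x')|.\tag{3}$$

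### A.2 Bounding shift and error

Let $p=(1-t)r+tq$. Then $Q_x-P_x=(1-t)\frac{r(x)}{p(x)}(Q_x-R_x)$. We have both $p\ge(1-t)r$ and $p\ge t(1-t)$, so

$$Q(\Gamma)\,\varepsilon\le\int\frac{r(x)q(x)\,|Q_x-R_x|_S}{\max(r(x),t)}\,\mu(dx).$$

Let $\bar q=Q(\Gamma)/\mu(\Gamma)$, the mean of $q$. A direct calculation gives $qP(\Gamma)-pQ(\Gamma)=(1-t)\mu(\Gamma)(q-\bar q)$. Also $\mu(\Gamma)\le2$, and $\int|q-\bar q|\,d\mu\le2\int|q-c|\,d\mu$ for any constant $c$. Thus, for every $x$,

$$Q(\Gamma)P(\Gamma)\,\kappa\le4\int|q(x')-q(x)|\,\mu(dx').$$

Combining the two bounds,

$$Q(\Gamma)^2P(\Gamma)\,\kappa\varepsilon\le4\iint\frac{w(x,x')}{\max(r(x),t)}\,d\mu\,d\mu\le8\sum_{j\ge0:\ t\le2^{-j}}2^jW_j,\tag{4}$$

where $W_j$ is the integral of $w$ over the pairs with $r(x)\le2^{-j}$.

Part 2 follows. If $\Delta=0$ for $2m+1$ values of $t$, then by (2) the polynomial $N_{xx'}$ vanishes identically for almost every pair. So $w=0$ almost everywhere, and (4) gives $\kappa\varepsilon=0$ for every $t$.

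### A.3 The misfit is rarely small

**Lemma A.1.** Let $\tau=2^{-j}$ and $\gamma>0$. The set of $t\in(0,\tau)$ with $B(t)<(\gamma/5e\tau)^2W_j$ has measure at most $\gamma$.

*Proof.* Suppose not. Then $\gamma<\tau$, and the set has a subset $E$ of measure $\gamma$ on which $B$ is bounded.

Fix a pair with $r(x)\le\tau$ and $w(x,x')>0$, and abbreviate $r=r(x)$, $q=q(x)$. Choose a linear functional of norm one that attains the norm of $N_{xx'}(q,-r)$. Its composition with $N_{xx'}$ is a nonzero binary form of degree $2m$, so it is a product of $2m$ complex linear forms.

Write one such factor as $\Lambda(a,b)=c(a+b)+c'b$. For $0<t\le\tau$,

$$|\Lambda(q,-r)|\le|c|+\tau|c'|\le|\Lambda(1-t,t)|+2\tau|c'|.$$

The ratio $|\Lambda(q,-r)|/|\Lambda(1-t,t)|$ is therefore at most $1$ if $c'=0$. Otherwise it is at most $1+2\tau/|t-z|$, where $z=\mathrm{Re}(-c/c')$. The average of the logarithm of this bound over a set of measure $\gamma$ is largest for an interval centred at $z$. In either case, the average over $E$ of the logarithm of the ratio is at most

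$$\frac1\gamma\int_{-\gamma/2}^{\gamma/2}\log\frac{5\tau}{2|s|}\,ds=\log\frac{5e\tau}{\gamma}.$$

Sum over the $2m$ factors, divide by $m$, and apply Jensen's inequality. Using (3), this gives

$$\frac1\gamma\int_E\|N_{xx'}(1-t,t)\|^{1/m}dt\ \ge\ \Big(\frac{\gamma}{5e\tau}\Big)^2w(x,x').$$

Integrating over the pairs shows that the average of $B$ over $E$ is at least $(\gamma/5e\tau)^2W_j$. This contradicts the choice of $E$. □

Put $c_0=1-2^{-1/3}$ and apply the lemma with $\gamma_j=c_0\delta2^{-j/3}$. These numbers sum to $\delta$. Outside a set of measure at most $\delta$, every term in (4) therefore satisfies

$$2^jW_j\le25e^2c_0^{-2}\delta^{-2}\,2^{-j/3}B(t).$$

So the right side of (4) is at most $200e^2c_0^{-3}\delta^{-2}B(t)$. Since $200e^2c_0^{-3}<2\cdot10^5$, part 1 follows from (2). □

## B Responses of finite rank

This appendix proves Theorem 5.3.

### B.1 Preliminaries

Fix $R,Q$. If the hypotheses hold for only countably many $t$, there is nothing to prove. Otherwise, for some $r$, they hold with rank at most $r$ for uncountably many $t$. Choose two such values $t_0<t_1$ with infinitely many others between them. For part 2, make this choice among the $t$ for which the density of $X$ is analytic.

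Let $\rho>0$ be the ratio of the density of $X$ at $t_1$ to its density at $t_0$. Let $A(y|x)$ and $A(y|x)+D(y|x)$ be the conditional distribution functions at $t_0$ and $t_1$. We will prove

$$\nabla\rho(x)\ne0\ \Longrightarrow\ D(\cdot|x)=0.\tag{5}$$

This suffices. By continuity, $D$ then vanishes on the closure of $\{\nabla\rho\neq0\}$. Each $P_t$, and also $Q$, is an affine combination of $P_{t_0}$ and $P_{t_1}$, so they all have the same response on that set. The ratio $L$ is an invertible fractional linear function of $\rho$, so $\{\nabla L\ne0\}=\{\nabla\rho\ne0\}$. If $\rho$ is analytic, then either it is constant, in which case $Q^X=P^X$, or this set is dense.

The mixture of $P_{t_0}$ and $P_{t_1}$ with odds $s>0$ has conditional distribution function

$$F_s=A+\lambda D,\qquad\lambda=\frac{s\rho(x)}{1+s\rho(x)}.$$

Continuous versions are unique, so $F_s$ has rank at most $r$ for infinitely many $s$.

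Fix $x$ and a direction $e$. Use the subscript $e$ for the derivative in that direction, and put $\theta=\rho_e/\rho$. Suppressing $x$, we have $\partial_eF_s(y)=\Phi(y,\lambda)$, where

$$\Phi(y,\lambda)=A_e(y)+\lambda D_e(y)+\theta\lambda(1-\lambda)D(y).$$

By Definition 5.1 at $t_0$ and $t_1$, the functions $A_e$ and $D_e$ are continuous and tend to zero as $y\to\pm\infty$. The same is true of $D$.

For each $\lambda\in[0,1]$, the map $y\mapsto A(y)+\lambda D(y)$ is an increasing bijection from $\mathbb R$ to $(0,1)$. So the equation

$$\Psi\big(A(y)+\lambda D(y),\lambda\big)=\Phi(y,\lambda)\tag{6}$$

defines a bounded function $\Psi(u,\lambda)$ on $(0,1)\times[0,1]$, continuous in $u$.

### B.2 Polynomial dependence on the weight

**Lemma B.1.** There are an integer $M$ and a finite set $Z\subset\mathbb C$ with the following property. If $-1/\rho(x)\notin Z$, then for every $e$ we have $\Psi(u,\lambda)=\sum_{i=0}^M\psi_i(u)\lambda^i$ for some functions $\psi_i$.

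*Proof.* For $k\ge0$, put

$$J_k^{x,e}=\int_0^1u^k\Psi(u,\lambda)\,du=\int_{\mathbb R}(A+\lambda D)^k\,\Phi\,(\partial_yA+\lambda\partial_yD)\,dy.$$

This is a polynomial in $\lambda$ of degree at most $k+3$. As a function of $s$ it is rational. Its only possible pole is at $s=-1/\rho(x)$, and the order of that pole is its degree in $\lambda$.

Regard $J$ as a matrix with rows indexed by $(x,e)$ and columns by $k$. Whenever $F_s$ has rank at most $r$, its entries have the form $\sum_{i\le r}(e\cdot v_i(x))\int u^k\eta_i(u)\,du$. Each minor of size $r+1$ thus vanishes for infinitely many $s$, and hence identically. So $J$ has finite rank over the field $\mathbb R(s)$.

If $J=0$, take $M=0$ and $Z=\emptyset$. Otherwise choose a nonzero minor of maximal size, with columns $k_1,\dots,k_l$. Every column is a combination

$$J_k=\sum_{i=1}^l c_{ki}(s)\,J_{k_i}.$$

By Cramer's rule, the poles of all the $c_{ki}$ lie in one finite set $Z$. It consists of the zeros of the chosen minor and the points $-1/\rho$ belonging to its rows.

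If $-1/\rho(x)\notin Z$, the pole of $J_k^{x,e}$ at this point has order at most $M=3+\max_ik_i$. So every moment of $\Psi(\cdot,\lambda)$ is a polynomial in $\lambda$ of degree at most $M$. Subtract from $\Psi$ its Lagrange interpolant at $M+1$ values of $\lambda$. For each $\lambda$, the remainder is bounded and continuous in $u$, and all its moments vanish. It is therefore zero. □

### B.3 Solving the functional equation

Extend $A$, $D$ and $D_e$ continuously to $y=\pm\infty$, and put $\chi=D_e+\theta A$.

**Lemma B.2.** Suppose $-1/\rho(x)\notin Z$, and let $I=(y_-,y_+)$ be a connected component of $\{y:D(y)\ne0\}$. Then $\chi(y_-)=\chi(y_+)$.

*Proof.* We have $D(y_\pm)=0$. So for every $\lambda\in[0,1]$, the function $A+\lambda D$ maps $I$ onto the same interval $U=(A(y_-),A(y_+))$.

*The $\psi_i$ are rational on $U$.* Given $u_0\in U$, choose $y_0\in I$ with $A(y_0)+\frac12D(y_0)=u_0$. For $y$ near $y_0$ and $u$ near $u_0$, the number $\lambda_y(u)=(u-A(y))/D(y)$ lies in $(0,1)$. Different $y$ give different numbers, because $A+\lambda D$ is injective. By (6),

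$$\sum_{i=0}^M\psi_i(u)\,\lambda_y(u)^i=\Phi(y,\lambda_y(u)).$$

Taking $M+1$ values of $y$ gives a nonsingular Vandermonde system whose entries and right side are polynomials in $u$. So each $\psi_i$ is rational near $u_0$. As $U$ is connected, each $\psi_i$ agrees with a single rational function on $U$. For every $y\in I$, (6) now extends to an identity of rational functions of $\lambda$.

*They have no poles.* Suppose $u_*\in\mathbb C$ is a pole of some $\psi_i$. Let $p$ be the highest order occurring there, and let $c_i$ be the coefficient of $(u-u_*)^{-p}$ in $\psi_i$. The right side of (6) has no poles, so the nonzero polynomial $\sum_ic_i\lambda^i$ vanishes at $\lambda=(u_*-A(y))/D(y)$ for every $y\in I$. This continuous function of $y$ must then be a constant $\lambda_*$. Thus $A+\lambda_*D=u_*$ on $I$. Letting $y\to y_\pm$ gives $A(y_-)=A(y_+)$, which is false.

*They have low degree.* We now know that $\Psi$ is a polynomial in $(u,\lambda)$ on $U\times[0,1]$. Write $\Psi_n$ for its homogeneous part of degree $n$. If the total degree is at most $n$, the coefficient of $\lambda^n$ on the left of (6) is $\Psi_n(D(y),1)$. The function $D$ takes infinitely many values on $I$, and $\Phi$ is quadratic in $\lambda$ with leading coefficient $-\theta D$. Hence the total degree is at most two, and $\Psi_2=-\theta u\lambda$. That is,

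$$\Psi(u,\lambda)=-\theta u\lambda+\alpha_1u+\alpha_2\lambda+\alpha_3 .$$

Comparing coefficients of $\lambda$ in (6) gives $\chi=\alpha_2+(\alpha_1-\theta)D$ on $I$. So $\chi(y_\pm)=\alpha_2$. □

### B.4 Completing the proof

Suppose $e=\nabla\rho(x_0)\ne0$. Consider $x=x_0+\tau e$ for $\tau$ in an interval about zero on which $\theta>0$. Since $\rho$ is strictly increasing along this segment, $-1/\rho(x)\in Z$ for only finitely many $\tau$.

Call $y\in[-\infty,\infty]$ a *flat zero* if $D(y)=D_e(y)=0$. The flat zeros form a closed set containing $\pm\infty$.

For almost every $\tau$, all other zeros of $D(\cdot|x)$ are simple. To see this, note that the set of $(\tau,y)$ with $D=0$ and $D_e\ne0$ is covered by countably many $C^1$ graphs $\tau=\varphi(y)$, by the implicit function theorem. On such a graph, $\partial_yD=0$ exactly when $\varphi'(y)=0$. The critical values of a $C^1$ function of one variable form a null set.

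Take $\tau$ outside these exceptional sets, and suppose $D(y_0)\ne0$ for some $y_0$. Let $y_a<y_0<y_b$ be the nearest flat zeros. The zeros between them are simple, so they do not accumulate inside $(y_a,y_b)$. They divide this interval into consecutive components of $\{D\ne0\}$. By Lemma B.2, $\chi$ takes one common value at all the endpoints of these components. By continuity, $\chi(y_a)=\chi(y_b)$.

At a flat zero, $\chi=\theta A$. Since $\theta>0$ and $A$ is strictly increasing, we have a contradiction. Thus $D(\cdot|x)=0$ for almost every $\tau$, and by continuity $D(\cdot|x_0)=0$. This proves (5). □

## C Linear models

This appendix proves Theorem 6.3. We use Picard's theorem that a nonconstant meromorphic function on $\mathbb C$ omits at most two values. We also use the fact that a nonzero entire function on a complex affine space vanishes on at most countably many hyperplanes.

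Fix $R\ne Q$, and let $\mathcal T$ be the set of $t$ for which $P_t$ has a light-tailed representation. We may assume $\mathcal T$ is uncountable. Both $R$ and $Q$ are bounded by multiples of such a $P_t$, so $M_R$ and $M_Q$ are entire. Put $h=M_Q/M_R$ and $M_t=(1-t)M_R+tM_Q$.

We have $h(0)=1$, and $h$ is nonconstant on some complex line through the origin. On this line, $h$ takes the value $-(1-t)/t$ for all but at most two $t$, and $M_R$ has only countably many zeros. After removing countably many elements from $\mathcal T$, we therefore have for each $t\in\mathcal T$ a point $\xi_t$ with

$$M_t(\xi_t)=0,\qquad M_R(\xi_t)\ne0.$$

For each $t\in\mathcal T$ choose any light-tailed representation, so that $M_t(\xi)=e^{b\cdot\xi}\prod_kM_{N_k}(a_k\cdot\xi)$. One factor vanishes at $\xi_t$. Hence $M_t$ vanishes on a complex hyperplane $H_t=\{\xi:a_k\cdot\xi=a_k\cdot\xi_t\}$, while $M_R$ does not vanish identically there. For $t\ne t'$, $M_R$ vanishes on $H_t\cap H_{t'}$. In particular, the $H_t$ are distinct.

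Suppose an affine vector field $\mathcal D$, regarded as a differential operator, is tangent to uncountably many $H_t$. The entire function

$$M_R\,\mathcal DM_Q-M_Q\,\mathcal DM_R=t^{-1}\big(M_R\,\mathcal DM_t-M_t\,\mathcal DM_R\big)$$

vanishes on each of them, so it is zero. Consequently

$$\mathcal Dh=0\quad\text{on }\mathbb R^n.\tag{7}$$

Now fix $t_0\in\mathcal T$, and suppose uncountably many other $H_t$ meet $H_{t_0}$. Each intersection is a hyperplane of $H_{t_0}$ on which $M_R$ vanishes, and there are only countably many of these. So uncountably many $H_t$ pass through a common point $\zeta\in\mathbb C^n$.

Apply (7) with $\mathcal D=(\xi-\zeta)\cdot\nabla$. The function $h$ is real and smooth on $\mathbb R^n$, so taking real parts gives $(\xi-\mathrm{Re}\,\zeta)\cdot\nabla h=0$. Then $h$ is constant on every ray from $\mathrm{Re}\,\zeta$, and hence constant. This contradicts $R\ne Q$.

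So uncountably many $H_t$ are parallel to $H_{t_0}$. Let $a_k$ be the vector that defines $H_{t_0}$. Apply (7) with $\mathcal D=v\cdot\nabla$ for each real $v$ orthogonal to $a_k$. It follows that $h$ is a function of $a_k\cdot\xi$, and so is $M_Q/M_{t_0}=h/(1-t_0+t_0h)$. The representation chosen at $t_0$ was arbitrary, and the values of $t$ that we removed did not depend on it. □

## D The graphical criterion

This appendix proves Theorem 6.5.

### D.1 Sufficiency

Marginalise to $\mathrm{An}(Y\cup\{X\})$. This preserves the parent sets and the Markov property. Order these nodes topologically, with the nondescendants of $X$ first, then $X$, and then its descendants. Every such descendant belongs to $\mathrm{An}(Y)$. On the variables up to and including $X$, the density of $Q$ with respect to $P$ is

$$L=\frac{\mathbb 1\{X=x\}}{P(X=x\,|\,\mathrm{Pa}(X))}.$$

We show by induction that the density is still $L$ after each later node $W$ is added. Let $c$ be a value of $\mathrm{Pa}(W)$ with positive probability under $Q$. Let $\Gamma$ be the set of values of the predecessors of $W$ that agree with $c$.

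The function $L$ is not constant on $\Gamma$. If $X\notin\mathrm{Pa}(W)$, it takes both zero and positive values there. If $X\in\mathrm{Pa}(W)$, then $c$ assigns $X$ the value $x$. By visibility, some parent of $X$ is free to vary in $\Gamma$, and by relevance $L$ varies with it. As $P$ is positive, the shift $\kappa$ on $\Gamma$ is positive in both cases.

The Markov property says that the misfit on $\Gamma$ is zero for $S_1$. By Theorem 4.3(2), the conditional of $W$ is retained on $\Gamma$, apart from at most two values of $t$. There are finitely many pairs $(W,c)$, so the induction succeeds outside a finite set of $t$. Thus $Q=L\cdot P=P_{\mathrm{do}(x)}$ on these variables.

### D.2 Necessity

Suppose $W\in\mathrm{An}(Y)$ is a child of $X$ with $\mathrm{Pa}(X)\subset\mathrm{Pa}(W)$. Choose a directed path from $W$ to some $Y_0\in Y$, possibly of length zero. Label two values of each node on the path $0$ and $1$.

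Let $R$ be positive and Markov to $\mathcal G$, with relevant parents of $X$. Choose its kernels so that $W=0$ with probability close to one for all parent values. Let each later node on the path copy a label $0$ or $1$ from its predecessor with probability close to one. Obtain $Q$ from $R$ by replacing the kernels of $X$ and $W$ with point masses at $x$ and $1$.

The distribution $P_t$ is the product of the unchanged kernels and the factor

$$\phi=(1-t)\,R(X|\mathrm{Pa}(X))\,R(W|\mathrm{Pa}(W))+t\,\mathbb 1\{X=x,\ W=1\}.$$

The sum $\psi$ of $\phi$ over the values of $W$ is a kernel for $X$ given $\mathrm{Pa}(X)$. Since $\mathrm{Pa}(X)\cup\{X\}\subset\mathrm{Pa}(W)$, the ratio $\phi/\psi$ is a kernel for $W$ given $\mathrm{Pa}(W)$. This is the conversion of a mixed strategy into a behavioural one under perfect recall [Kuhn, 1953]. So for every $t\in(0,1)$, $P_t$ is positive and Markov to $\mathcal G$, and the option sets $X$ to $x$.

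Take $T$ uniform on $(0,t_*)$ with $t_*$ small. Then the option has generic precedent, and the parents of $X$ remain relevant. But $Y_0=0$ with probability close to one under $P_{\mathrm{do}(x)}$, while $Y_0=1$ with probability close to one under $Q$. So condition 2 fails. □
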